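# Split variational inclusions with summable resolvent parameters: sharp conditions in Hilbert and $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shrinking Bregman projection algorithm for the split variational inclusion problem. It evaluates each generalized resolvent once per step, with prescribed parameters $\delta_n$ that may be summable. For consistent problems, $\sum\delta_n^{1/2}=\infty$ gives strong convergence for subdifferentials on $L^p$, $p>2$. The same holds in Hilbert space for maximal monotone sums of a subdifferential and an operator bounded on bounded sets. For subdifferentials on $L^p$, $1<p<2$, it suffices that $\sum\delta_n^{1/p}=\infty$ and $\delta_n/\delta_{n+1}$ is bounded. Here $L^p$ carries the duality map with gauge $t^{p-1}$. In infinite dimensions these divergence conditions are necessary for every resolvent method, even a randomized one. In the same spaces and sense, $\sum\delta_n=\infty$ is the exact condition for arbitrary maximal monotone operators.

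**Mathematics Subject Classification.** 47J25, 47H05, 90C25.

**Keywords.** Split variational inclusion, Bregman distance, summable parameters, strong convergence, randomized method.

## 1. Introduction

The split feasibility problem of Censor and Elfving [5] was extended to monotone operators by Moudafi [15] and by Byrne *et al.* [4]. Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $U:E_1\to2^{E_1^*}$ and $T:E_2\to2^{E_2^*}$ be maximal monotone. The split variational inclusion problem asks for a point of
$$\Omega=\{x\in E_1:\ 0\in Ux,\ 0\in T(Ax)\}.\tag{1.1}$$
Takahashi [23] treated it with generalized resolvents. Abbas *et al.* [1] used the following shrinking projection scheme (see [24]) in uniformly convex and uniformly smooth spaces, with $K$ and $AK$ closed and convex:
$$\begin{cases}u_n=B^U_{\delta_n}J^{-1}\big(Jx_n-\lambda_nA^*J(I-\Pi_{AK}B^T_{\delta_n})Ax_n\big),\\ K_{n+1}=\{v\in K_n:\triangle(u_n,v)\le\triangle(x_n,v)\},\qquad x_{n+1}=\Pi_{K_{n+1}}x_1.\end{cases}\tag{1.2}$$
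Their Theorem 2.3 asserts strong convergence under a demiclosedness hypothesis and an equation involving $\|A\|$ and a modulus of smoothness. Its proof also uses weak sequential continuity of $J$. The statement allows any $\delta_n>0$, but the proof divides by $\delta_n$, and Section 4 shows that a restriction is needed. This raises the question of how small the parameters can be.

The strong convergence theorems for (1.1) that we know from the literature need at least $\sum\delta_n=\infty$, a condition familiar from Brézis and Lions [3]. Combettes and Nguyen [6] solve composite inclusions in reflexive spaces without knowing $\|A\|$, but keep the parameters in a compact subinterval of $(0,\infty)$. Sulaver [22] lets a resolvent parameter $r_n$ vanish in a Hilbert space viscosity iteration with nonsummable weights $\alpha_n$. The basic conditions there are $\alpha_n/r_n^2\to0$, or $\alpha_n/r_n\to0$ for convex potentials, and both force $\sum r_n=\infty$.

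For a single convex function on a Hilbert space, Güler [9] bounds the error in function values by a multiple of $(\sum_{i\le n}\delta_i^{1/2})^{-2}$. Jang *et al.* [12] give finite-horizon lower bounds for prescribed parameters. The usual Bregman version of such acceleration relies on a triangle scaling inequality [10], which has no uniform version for $\|x\|_p^p$ when $p\ne2$.

We obtain strong convergence for (1.1) with summable parameters, for the classes of operators named in the abstract (Theorem 2.7). We then show that no resolvent method, deterministic or randomized, can do with weaker divergence conditions in an infinite-dimensional Hilbert or $L^p$ space (Theorem 2.9). None of the auxiliary hypotheses of [1] is used. The simpler case of arbitrary operators and $\sum\delta_n=\infty$ is included so that all spaces and operators of [1] are covered.

**Definition 1.1.** A Banach space $E$ is *admissible* if it is reflexive, smooth and locally uniformly convex. The last property means that $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$.

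Every uniformly convex and uniformly smooth space is admissible.

**Definition 1.2.** Let $E$ be admissible, $p>1$ and $1/p+1/q=1$. The duality map $J:E\to E^*$ is the Gâteaux derivative of $\|\cdot\|^p/p$. It is a norm-to-weak continuous bijection. The Bregman distance is
$$\triangle(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
For a nonempty closed convex set $K$, $\Pi_Kx$ is the minimizer of $\triangle(x,\cdot)$ on $K$. The generalized resolvent of a maximal monotone $M$ is $B^M_\delta=(J+\delta M)^{-1}J$.

On $L^p$, over any measure space, we always use the same exponent $p$. Then $J$ acts pointwise as $j(t)=|t|^{p-1}\operatorname{sgn}t$. On a Hilbert space we take $p=2$.

**Lemma 1.3.** *Let $E$ be admissible.*

(i) ([20]; see also [6]) *$B^M_\delta$ is single-valued and everywhere defined.*

(ii) ([19]) *The subdifferential of a proper lower semicontinuous convex function is maximal monotone.*

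(iii) ([11]) *If $S$ is a nonempty bounded closed convex subset of a reflexive space $X$ and $G:X\to X^*$ is monotone and continuous, then some $x\in S$ satisfies $\langle Gx,y-x\rangle\ge0$ for all $y\in S$.*

The next facts are standard. The use of (iii) for shrinking projections follows [14].

**Lemma 1.4.** *Let $E$ be admissible.*

(i) $\triangle(x,z)=\triangle(x,y)+\triangle(y,z)+\langle Jx-Jy,y-z\rangle$.

(ii) *$\triangle(\cdot,z)$ is continuous, and $\triangle(x_n,x)\to0$ if and only if $x_n\to x$.*

(iii) *Let $K_n$ be decreasing nonempty closed convex sets with intersection $K_\infty$, and let $x_n=\Pi_{K_n}x$. Then $x_n\to\Pi_{K_\infty}x$ if $K_\infty\neq\emptyset$, and $\|x_n\|\to\infty$ otherwise.*

*Proof.* Part (i) follows by expansion, and the continuity in (ii) follows from that of $J$. Suppose $\triangle(x_n,x)\to0$. Since
$$\triangle(x_n,x)\ge\tfrac1q\|x_n\|^p-\|x_n\|^{p-1}\|x\|+\tfrac1p\|x\|^p\ge0,\tag{1.3}$$
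we get $\|x_n\|\to\|x\|$ and then $\langle Jx_n,x_n+x\rangle\to2\|x\|^p$. Hence $\|x_n+x\|\to2\|x\|$ and $x_n\to x$.

In (iii), all weak cluster points of $\{x_n\}$ lie in $K_\infty$, which settles the empty case. Otherwise put $\bar x=\Pi_{K_\infty}x$. From $\triangle(x,x_n)\le\triangle(x,\bar x)$ and weak lower semicontinuity, $x_n\rightharpoonup\bar x$ and $\triangle(x,x_n)\to\triangle(x,\bar x)$. Thus $\|x_n\|\to\|\bar x\|$ and $\|x_n+\bar x\|\to2\|\bar x\|$. □

## 2. Main results

Let $E$ be admissible, $M:E\to2^{E^*}$ maximal monotone and $\delta_n>0$. The letter $h$ denotes a proper lower semicontinuous convex function. We consider four conditions on $(E,M,\{\delta_n\})$.

- **(C1)** $\sum\delta_n=\infty$.
- **(C2)** $E$ is a Hilbert space, $M=\partial h+F$ where $F:E\to2^E$ maps bounded sets to bounded sets, and $\sum\delta_n^{1/2}=\infty$.
- **(C3)** $E=L^p$ with $p>2$, $M=\partial h$, and $\sum\delta_n^{1/2}=\infty$.
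- **(C4)** $E=L^p$ with $1<p<2$, $M=\partial h$, $\sum\delta_n^{1/p}=\infty$, and $\delta_n\le L\delta_{n+1}$ for some $L\geq1$ and all $n$.

A *probe* is a rule that at step $n$ receives $c_n\in E$, selects $\xi_n\in E^*$, and returns
$$y_n=B^M_{\delta_n}J^{-1}\xi_n,\qquad a_n=(\xi_n-Jy_n)/\delta_n\in My_n .$$
We call it *reliable* if $0\in M\bar c$ whenever $c_n\to\bar c$ and $\langle a_n,y_n-\bar c\rangle\ge0$ for all $n$.

Let $E_1,E_2$ be admissible, each with its own exponent. Take probes for $(E_1,U,\{\delta_n\})$ and $(E_2,T,\{\gamma_n\})$. Starting from $x_1\in E_1$ and $K_1=E_1$, our algorithm is
$$\begin{cases}(u_n,u_n^*)=\text{the answer of the first probe to }x_n,\\ (w_n,w_n^*)=\text{the answer of the second probe to }Ax_n,\\ K_{n+1}=\{v\in K_n:\langle u_n^*,v-u_n\rangle\le0,\ \langle w_n^*,Av-w_n\rangle\le0\},\\ x_{n+1}=\Pi_{K_{n+1}}x_1.\end{cases}\tag{2.1}$$
The half-spaces are those of [13, 21]. It remains to choose the probes.

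If $\limsup\delta_n>0$, we take $\xi_n=Jc_n$. If $\delta_n\to0$, we make this choice for finitely many steps, at least one, until all remaining $\delta_n$ are at most $1/2$. We keep the first answer and call it $y_0\in\operatorname{dom}M$.

The remaining steps are grouped into stages $k=1,2,\dots$. Within a stage we renumber the steps and their parameters by $n=1,\dots,N$. Every stage starts from the same $y_0$, and its *anchor* $c$ is the input received at its first step. With points $r_n$ specified below, put
$$\xi_n=(1-\delta_n)Jr_n+\delta_nJc,\qquad d_n=\frac{\delta_n}{1-\delta_n},\qquad b_n=a_n+Jy_n-Jc=\frac{Jr_n-Jy_n}{d_n}.\tag{2.2}$$
Thus $\delta_n\le d_n\le2\delta_n\le1$. Each step has a weight $\beta_n>0$, and stage $k$ ends as soon as $\sum\beta_n\ge k$.

Under (C1), take $\beta_n=d_n$ and $r_n=y_{n-1}$. In the other cases put $\theta_0=0$ and
$$\alpha_n=\frac{\beta_n}{\varepsilon+\beta_n},\qquad r_n=(1-\alpha_n)y_{n-1}+\alpha_ns_n,\qquad\theta_n=\theta_{n-1}-\beta_nb_n,\tag{2.3}$$
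with the following choices. Operations on functions are pointwise.

- Under (C2), $\varepsilon=k^{-2}$, $\alpha_n\beta_n=d_n$ and $s_n=\theta_{n-1}$.
- Under (C3), $\varepsilon=1$, $\beta_n=k^{-1}\big(d_n/(p3^p)\big)^{1/2}$, and $s_n$ solves
$$j(s_n)+k^{-2}Y_n^{p-2}s_n=\theta_{n-1},\qquad Y_n=\max_{0\le i<n}|y_i|.$$
- Under (C4), $\varepsilon=1$ and $\beta_n\alpha_n^{p-1}=\nu d_n$, where $\nu=\eta^{(3-p)/2}$ and $\eta=\eta(p,L)>0$ is fixed in Lemma 2.6. Put $\sigma_n=j^{-1}(\theta_{n-1})$, $\hat y_n=y_{n-1}/\beta_n$ and $s_n=\kappa_n\sigma_n$, where
$$\kappa_n=\begin{cases}1+2\eta&\text{if }\sigma_n\ne0,\ \ \hat y_n/\sigma_n<-\frac12\ \text{ and }\ |\hat y_n/\sigma_n+1+2\eta|\ge\eta,\\ 1&\text{otherwise.}\end{cases}$$

In a given stage, $\beta_n$ is at least a constant multiple of the power of $\delta_n$ in the relevant condition. Every stage is therefore finite. The probes never evaluate $h$ or $F$.

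**Remark 2.1.** The coupling (2.3) is of the type used in [2, 9, 18]. The growing pointwise weights under (C3) resemble those of [7]. The switch $\kappa_n$ keeps $r_n$ away from the singularity of $j'$ at zero. Estimate (2.4) below is an accuracy certificate in the spirit of [16].

**Lemma 2.2.** *If $\limsup\delta_n>0$, the probe is reliable. If $\delta_n\to0$, it is reliable provided that, whenever the anchors are bounded, for each $z\in E$ there is $C(z)$ with*
$$\sum_{n=1}^N\beta_n\langle b_n,y_n-z\rangle\le C(z)\quad\text{in all sufficiently late stages.}\tag{2.4}$$

*Proof.* Let $c_n\to\bar c$ and $\langle a_n,y_n-\bar c\rangle\ge0$ for all $n$. By maximality, it suffices to prove $\langle z^*,\bar c-z\rangle\le0$ whenever $z^*\in Mz$.

If $\xi_n=Jc_n$, Lemma 1.4 gives $\triangle(y_n,\bar c)\le\triangle(c_n,\bar c)$, so $y_n\to\bar c$. Moreover,
$$\delta_n\langle z^*,y_n-z\rangle\le\delta_n\langle a_n,y_n-z\rangle\le\triangle(c_n,z)-\triangle(y_n,z)\to0 .$$
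The claim follows along a subsequence on which $\delta_n$ stays away from zero.

In the staged case, Lemma 1.4(i) gives $\langle Jy_n-Jc,y_n-z\rangle\ge\triangle(y_n,z)-\triangle(c,z)$. Write $\operatorname{av}_k$ for the $\beta_n$-weighted average over stage $k$. The anchors tend to $\bar c$ and $\sum\beta_n\ge k$, so (2.4) yields
$$\limsup_k\operatorname{av}_k\big[\langle a_n,y_n-z\rangle+\triangle(y_n,z)\big]\le\triangle(\bar c,z)\qquad(z\in E).\tag{2.5}$$
Taking $z=\bar c$ shows $\operatorname{av}_k\triangle(y_n,\bar c)\to0$. By Lemma 1.4(ii), the relative weight of the $y_n$ outside any given ball about $\bar c$ tends to zero.

For $z^*\in Mz$, the function $y\mapsto\langle z^*,y-z\rangle+\triangle(y,z)$ is continuous, and it is bounded below by (1.3). The lower limit of its averages is therefore at least its value at $\bar c$. Monotonicity and (2.5) give $\langle z^*,\bar c-z\rangle\le0$. □

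Under (C1), estimate (2.4) follows by summing
$$d_n\langle b_n,y_n-z\rangle\le\triangle(y_{n-1},z)-\triangle(y_n,z).\tag{2.6}$$

For the other cases, assume that the anchors are bounded, and let $C$ denote constants independent of the stage. Put $H=h+\triangle(c,\cdot)$ and $z_c=B_1^Mc$. Since $h$ has a continuous affine minorant, $H(y_0)-\inf H\le C$. For fixed $a_0\in My_0$ we have $\langle Jc-Jz_c-a_0,z_c-y_0\rangle\ge0$, so $\|z_c\|\le C$. As $z_c$ is a zero of $M+J-Jc$,
$$\langle b_n,y_n-z_c\rangle\ge0.\tag{2.7}$$
Put $g_n=\beta_nb_n$, and define $v_n$ by $y_n=(1-\alpha_n)y_{n-1}+\alpha_nv_n$. Then
$$r_n-y_n=\alpha_n(s_n-v_n),\qquad\beta_n(v_n-y_n)=\varepsilon(y_n-y_{n-1}).\tag{2.8}$$
Under (C3) and (C4), $b_n\in\partial H(y_n)$, so $\langle g_n,v_n-y_n\rangle\ge H(y_n)-H(y_{n-1})$. Hence in these two cases
$$\sum_{n=1}^m\beta_n\langle b_n,y_n-z\rangle\le C+\sum_{n=1}^m\langle g_n,v_n\rangle+\langle\theta_m,z\rangle\qquad(m\le N).\tag{2.9}$$

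**Lemma 2.3.** *Under (C2), estimate (2.4) holds.*

*Proof.* By (2.2) and (2.8), $s_n-v_n=\beta_nb_n$, so $v_n=\theta_n$. Put $v_0=0$ and $e_n=v_n-y_n$. Then
$$v_n-v_{n-1}=-\beta_nb_n,\qquad e_n-e_{n-1}=-\beta_nb_n-\beta_ne_n/\varepsilon .$$
Choose $f_n\in Fy_n$ with $b_n-f_n\in\partial H(y_n)$. By (2.8), $\beta_n\langle b_n-f_n,e_n\rangle\ge\varepsilon(H(y_n)-H(y_{n-1}))$. Let
$$V_n(z)=\tfrac12\|v_n-z\|^2+\tfrac12\|e_n\|^2+2\varepsilon(H(y_n)-\inf H).$$
Pairing the two recursions with $v_n-z$ and $e_n$ respectively, and adding, gives
$$V_n(z)-V_{n-1}(z)+\beta_n\langle b_n,y_n-z\rangle\le2\beta_n\|f_n\|\|e_n\|-\frac{\beta_n}{\varepsilon}\|e_n\|^2\le\varepsilon\beta_n\|f_n\|^2.\tag{2.10}$$

Fix $\rho$ such that $\rho\ge\|y_0-z_c\|$ and $\rho^2/2\ge V_0(z_c)+1$ in all stages. Let $\Lambda$ bound $F$ on the union of the closed balls $B(z_c,\rho)$. Since $\beta_n^2\le1+\beta_n$, we have $\sum\beta_n\le k+2$. Thus $\varepsilon\Lambda^2\sum\beta_n\le1$ for large $k$.

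For such $k$ we claim $y_n,v_n\in B(z_c,\rho)$. This holds for $n=0$. If it holds up to $n-1$, then $r_n$ is in the ball. By (2.2) and (2.7), $\|y_n-z_c\|\le\|r_n-z_c\|$, so $y_n$ is in the ball too. Summing (2.10) with $z=z_c$ gives $V_n(z_c)\le V_0(z_c)+1$, which proves the claim for $v_n$. Finally, summing (2.10) for arbitrary $z$ bounds the left side of (2.4) by $V_0(z)+1$, which is bounded over the stages. □

**Lemma 2.4.** *Let $\psi:\mathbb R\to\mathbb R$ be convex and continuously differentiable, with conjugate $\psi^*$. If $g$ lies between $0$ and $\psi'(s)-\psi'(\frac{s+v}2)$, then*
$$gv+\tfrac12g(s-v)+\psi^*(\psi'(s)-g)\le\psi^*(\psi'(s)).$$

*Proof.* We have $\psi'(s)-g=\psi'(t)$ for some $t$ between $s$ and $(s+v)/2$. Convexity of $\psi^*$ gives $\psi^*(\psi'(s))\ge\psi^*(\psi'(t))+gt$, and $gt\ge g(s+v)/2$. □

**Lemma 2.5.** *Under (C3), estimate (2.4) holds.*

*Proof.* For real $a,b$ and $p>2$,
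$$\tfrac12\max(|a|,|b|)^{p-2}|a-b|\le|j(a)-j(b)|\le(p-1)\max(|a|,|b|)^{p-2}|a-b|.\tag{2.11}$$
We first argue pointwise. Let $\psi_n(t)=|t|^p/p+Y_n^{p-2}t^2/(2k^2)$, so that $\psi_n'(s_n)=\theta_{n-1}$. We use these formulas also for $n=N+1$.

Put $W=\max(Y_n,|s_n|,|v_n|)$, which dominates $|r_n|$ and $|y_n|$. By (2.2), (2.8) and (2.11), $g_n$ has the sign of $s_n-v_n$ and
$$|g_n|\le(p-1)\frac{\alpha_n\beta_n}{d_n}W^{p-2}|s_n-v_n|\le3^{-p}k^{-2}W^{p-2}|s_n-v_n| .$$
Since $|v_n|\le3\max(|s_n|,|s_n+v_n|/2)$, (2.11) also gives
$$\big|\psi_n'(s_n)-\psi_n'(\tfrac{s_n+v_n}2)\big|\ge\tfrac14\,3^{2-p}k^{-2}W^{p-2}|s_n-v_n| .$$
Thus Lemma 2.4 applies. We have $\psi_{n+1}^*\le\psi_n^*$ and $\psi_1^*(0)=0$. With $D_n=\langle g_n,s_n-v_n\rangle\ge0$, summation and integration give
$$\sum_{n\le m}\big(\langle g_n,v_n\rangle+\tfrac12D_n\big)\le-\int\psi_{m+1}^*(\theta_m).$$

Put $X=k^{-2}\|Y_{N+1}\|_p^{p-2}$. Pointwise, $\theta_mz-\psi^*_{m+1}(\theta_m)$ is the value at $z$ of the tangent to $\psi_{m+1}$ at $s_{m+1}$. Therefore (2.9) and Hölder's inequality yield
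$$\sum_{n\le m}\beta_n\langle b_n,y_n-z\rangle+\tfrac12\sum_{n\le m}D_n+\triangle(s_{m+1},z)\le C+\tfrac1p\|z\|^p+\tfrac12X\|z\|^2.\tag{2.12}$$
It remains to bound $X$. Taking $z=z_c$ and using (2.7), (1.3) and $s_1=0$, we obtain
$$\max_n\|s_n\|^p+\sum_nD_n\le C(1+X).$$

Let $e_n=\big||y_n|^{p/2}-|r_n|^{p/2}\big|$. By the mean value theorem, (2.11) and $\alpha_n\le\beta_n$,
$$\|e_n\|_2^2\le\tfrac{p^2}2\langle Jr_n-Jy_n,r_n-y_n\rangle\le\tfrac{p^2}2d_nD_n .$$
Convexity gives $|y_n|^{p/2}\le|y_{n-1}|^{p/2}+\beta_n|s_n|^{p/2}+e_n$. Hence
$$Y_{N+1}^{p/2}\le|y_0|^{p/2}+\sum_n\beta_n|s_n|^{p/2}+\sum_ne_n .$$
Now $\sum\beta_n\le k+1$ and $\sum d_n\le\sum d_n^{1/2}\le Ck^2$. Taking $L^2$ norms and applying the Cauchy–Schwarz inequality to $\sum(d_nD_n)^{1/2}$, we get $\|Y_{N+1}\|_p^p\le Ck^2(1+X)$. Consequently
$$X^{p/(p-2)}\le k^{-2}\|Y_{N+1}\|_p^p\le C(1+X).$$
So $X\le C$, and (2.12) gives (2.4). □

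**Lemma 2.6.** *Under (C4), estimate (2.4) holds if $\eta$ is sufficiently small in terms of $p$ and $L$.*

*Proof.* Put $R=4L$. Since $\nu\eta^{p-2}=\eta/\nu=\eta^{(p-1)/2}$, we can fix $\eta\le1/2$ such that
$$\nu\le\tfrac14,\qquad24\nu\eta^{p-2}\le p-1,\qquad3\cdot2^{q-1}\eta\le\frac1{4R},\qquad2\eta\le\min\Big\{3^{-q},\ \frac{\nu(2^{p-1}-1)}{(4R)^{p}}\Big\}.\tag{2.13}$$
From $\alpha_n^p/(1-\alpha_n)=\nu d_n$ we get $\alpha_n\le1/2$ and $\nu d_n/2\le\alpha_n^p\le\nu d_n$. Hence $\alpha_n/\beta_{n+1}\le\alpha_n/\alpha_{n+1}\le R$.

We argue pointwise. As $r_n=\alpha_n(\hat y_n+s_n)$ and $y_n=\alpha_n(\hat y_n+v_n)$,
$$g_n=\nu\big(j(\hat y_n+s_n)-j(\hat y_n+v_n)\big),\qquad\hat y_{n+1}=\frac{\alpha_n}{\beta_{n+1}}(\hat y_n+v_n).\tag{2.14}$$
The definition of $\kappa_n$ ensures that
$$|\hat y_n+s_n|\ge\eta|\sigma_n|,\qquad\text{and}\qquad(\hat y_n+s_n)/\sigma_n\ge-3\eta\ \text{ if }\kappa_n=1,\ \sigma_n\ne0.\tag{2.15}$$
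For real $a\ne b$ and $1<p<2$,
$$(p-1)\max(|a|,|b|)^{p-2}|a-b|\le|j(a)-j(b)|\le2\max(|a|,|b|)^{p-2}|a-b|.\tag{2.16}$$

Let $\ell=|s_n-v_n|$, and suppose first that $\ell>0$. By (2.15),
$$\max(|\hat y_n+s_n|,|\hat y_n+v_n|)\ge\max(\eta|\sigma_n|,\ell/2)\ge\tfrac\eta3(|s_n|+\ell).$$
Thus (2.13), (2.14) and (2.16) give
$$|g_n|\le\ell^{p-1},\qquad|g_n|\le6\nu\eta^{p-2}(|s_n|+\ell)^{p-2}\ell\le\tfrac{p-1}4(|s_n|+\ell)^{p-2}\ell.\tag{2.17}$$
Let $\psi_n(t)=\kappa_n^{1-p}|t|^p/p$. Then $\psi_n'(s_n)=\theta_{n-1}$ and $\psi_n^*(\theta)=\kappa_n|\theta|^q/q$. By (2.16) and $\kappa_n\le2$, the last quantity in (2.17) is at most $|\psi_n'(s_n)-\psi_n'(\frac{s_n+v_n}2)|$. Since $g_n$ has the sign of $s_n-v_n$, Lemma 2.4 gives
$$g_nv_n+\tfrac12|g_n|\ell+\kappa_n|\theta_n|^q/q\le\kappa_n|\theta_{n-1}|^q/q.\tag{2.18}$$
If $\ell=0$, then $g_n=0$, so (2.18) and the first bound in (2.17) still hold.

We claim that
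$$\kappa_{n+1}>\kappa_n\quad\Longrightarrow\quad|g_n|\ell\ge2\eta|\theta_n|^q.\tag{2.19}$$
If $|g_n|\ge|\theta_{n-1}|/2$, then $|\theta_n|\le3|g_n|$. By (2.17), $|g_n|\ell\ge|g_n|^q\ge3^{-q}|\theta_n|^q$, as required.

Otherwise $\theta_{n-1}$ and $\theta_n$ have the same sign, which by symmetry we take to be positive, and $\sigma_n\le2^{q-1}\sigma_{n+1}$. Put $a=\sigma_{n+1}/(4R)$. Since $\kappa_n=1$, (2.15) and (2.13) give $\hat y_n+s_n\ge-a$. Since $\kappa_{n+1}>1$, we have $\hat y_{n+1}<-\sigma_{n+1}/2$, so $\hat y_n+v_n<-2a$ by (2.14). Using $\sigma_{n+1}^p=\theta_n^q$, we conclude that
$$|g_n|\ell\ge\nu(2^{p-1}-1)a^p\ge2\eta\,\theta_n^q .$$
This proves (2.19).

As $q>2$, (2.18) and (2.19) give $g_nv_n+\kappa_{n+1}|\theta_n|^q/q\le\kappa_n|\theta_{n-1}|^q/q$ for $n<N$. Add these inequalities and (2.18) for $n=N$, and integrate. The result is $\sum\langle g_n,v_n\rangle\le-\|\theta_N\|_q^q/q$. By (2.9) and Young's inequality, (2.4) holds with $C(z)=C+\|z\|^p/p$. □

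The convergence theorem now follows.

**Theorem 2.7.** *Let $E_1,E_2$ be admissible, $A:E_1\to E_2$ bounded and linear, and $U,T$ maximal monotone. Suppose that each of $(E_1,U,\{\delta_n\})$ and $(E_2,T,\{\gamma_n\})$ satisfies one of (C1)–(C4), not necessarily the same one. Run (2.1) with the corresponding probes.*

*If $\Omega\ne\emptyset$, then $\{x_n\}$ is well defined and converges strongly to $\Pi_\Omega x_1$. If $\Omega=\emptyset$, then either some $K_n$ is empty or $\|x_n\|\to\infty$.*

*Proof.* **Step one.** The sets $K_n$ are closed, convex and decreasing. By monotonicity they contain $\Omega$. So the algorithm is well defined when $\Omega\neq\emptyset$, and then $\Omega\subset K_\infty=\bigcap K_n$.

**Step two.** Suppose that $K_\infty\ne\emptyset$. By Lemma 1.4(iii), $x_n\to\bar x=\Pi_{K_\infty}x_1$, and hence $Ax_n\to A\bar x$. Since $\bar x\in K_{n+1}$,
$$\langle u_n^*,u_n-\bar x\rangle\ge0,\qquad\langle w_n^*,w_n-A\bar x\rangle\ge0\qquad(n\ge1).$$
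Both probes are reliable, by (2.6) and Lemmas 2.2, 2.3, 2.5 and 2.6. Thus $\bar x\in\Omega$. As $\Omega\subset K_\infty$, we have $\bar x=\Pi_\Omega x_1$.

If $\Omega=\emptyset$ and no $K_n$ is empty, this argument shows that $K_\infty=\emptyset$. Lemma 1.4(iii) then gives $\|x_n\|\to\infty$. □

We turn to necessity. A *resolvent method* knows the spaces and $A$. At step $n$ it evaluates $B^U_{\delta_n}$ at one point and $B^T_{\gamma_n}$ at one point. These points and its outputs $x_n$ are arbitrary functions of the values returned so far. Put $\bar p=\min(p,2)$.

**Lemma 2.8.** *For $p>1$ there is $\Lambda>0$ with the following property. For each $\epsilon>0$ there are:*

- *an integer $N$ and a compact convex set $D$ in the ball of radius $3$ of $\ell_p^N$;*
- *a random pair $(\varphi,\zeta)$ taking finitely many values, where $\varphi$ is affine with linear part $\varphi'$, $\zeta\in D$ and $\varphi(\zeta)=1$.*

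*With $\Psi(\xi)=\operatorname{argmin}_{t\in D}\big(\|t\|^p/p-\langle\xi,t\rangle\big)$, every fixed $\xi$ satisfies, with probability at least $1-\epsilon$,*
$$|\varphi(\Psi(\xi+\lambda\varphi'))|\le\epsilon+\Lambda\lambda^{1/(\bar p-1)}\quad\text{for all }\lambda\in[0,1].\tag{2.20}$$

*Proof.* For $p\le2$, let $D$ be the unit ball and let $i$ be uniform in $\{1,\dots,N\}$. Take $\varphi(t)=t_i$ and let $\zeta$ be the $i$th unit vector. Here $\Psi(\xi)=J^{-1}(\xi/\max(1,\|\xi\|_q))$. Put $Z=|\xi_i|/\max(1,\|\xi\|_q)$. Since $\max(1,\|\xi\|_q)\le2\max(1,\|\xi+\lambda\varphi'\|_q)$, the left side of (2.20) is at most
$$(2Z+\lambda)^{q-1}\le(4Z)^{q-1}+(2\lambda)^{q-1}.$$
As $\mathbb EZ^q\le1/N$, Markov's inequality gives the result for large $N$.

For $p>2$, take independent uniform signs $\omega_i$ and
$$D=N^{-1/p}[1,3]^N,\qquad\varphi(t)=\frac1N\sum_i\omega_i(N^{1/p}t_i-2),\qquad\zeta_i=N^{-1/p}(2+\omega_i).$$
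The function $\Phi(s)=\min(\max(s,1),3^{p-1})^{1/(p-1)}-2$ is $1$-Lipschitz, satisfies $|\Phi|\le1$, and
$$\varphi(\Psi(\xi+\lambda\varphi'))=\frac1N\sum_i\omega_i\Phi(N^{1/q}\xi_i+\lambda\omega_i).$$
This differs by at most $\lambda$ from its value at $\lambda=0$, whose second moment is at most $1/N$. Again a large $N$ suffices. □

The next construction builds on the maxima of affine functions of [17] and on random hidden directions, as used against proximal oracles in [25]. The skew matrix in it is that of Gossez [8].

**Theorem 2.9.** *Let $E_1$ be an infinite-dimensional $L^p$ space, $1<p<\infty$, let $T=0$, and let $\epsilon>0$. Assume*
$$\text{(a) }\sum\delta_n<\infty\qquad\text{or}\qquad\text{(b) }\sum\delta_n^{1/\bar p}<\infty .$$
*There is a family of maximal monotone operators $U$, indexed by a probability space, each with exactly one zero, such that every resolvent method converges weakly to that zero with outer probability at most $\epsilon$. In case (b) the operators are subdifferentials.*

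*If $E_1=E_2$ and $A=I$, the same holds with $(U,\delta_n)$ and $(T,\gamma_n)$ interchanged.*

*Proof.* The last assertion follows by symmetry.

**Step one.** We fix the parameters. In case (a), let $\chi=1/4$ and let $\pi_n$ be proportional to $\delta_n$. In case (b), let $\chi=0$ and let $\pi_n$ be proportional to $\delta_n^{1/\bar p}$. Normalize so that $\sum\pi_n=1$. In either case, for a large constant $m$ the numbers $m_n=m\pi_n$ satisfy
$$\delta_n\le m_n,\qquad\Lambda(\lambda\delta_n/m_n)^{1/(\bar p-1)}\le\chi\lambda+\pi_n/12\qquad(0\le\lambda\le1).\tag{2.21}$$
Choose $0<\epsilon_k\le\min_{i\le k}\pi_i/12$ with $\sum k\epsilon_k\le\epsilon$. Apply Lemma 2.8 with each $\epsilon_k$ to get $D_k$, $\Psi_k$ and independent pairs $(\varphi^{(k)},\zeta_k)$.

Disjointly supported unit vectors $e_0,e_1,\dots$ span a copy of $\ell_p$ in $E_1$, with coordinate functionals $Je_i$. Place the $D_k$ on disjoint blocks of the coordinates $i\ge1$. Then
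$$Q=\Big\{\tau e_0+\sum_km_k^{1/p}t_k:\ \tau\in[0,1],\ t_k\in D_k\Big\}$$
is bounded, closed and convex. Write $N_Q$ for its normal cone and $y^{(k)}$ for the $k$th block of $y$. Put $\varphi_k(y)=\varphi^{(k)}(m_k^{-1/p}y^{(k)})$.

Let $\tau$ be uniform on $[0,1]$ and independent of the pairs. Put $z_\tau=\tau e_0+\sum m_k^{1/p}\zeta_k$. Then $\varphi_k(z_\tau)=1$ for all $k$.

**Step two.** We construct the operators. Let $\rho_k=\frac14\sum_{i\ge k}\pi_i$. For a finitely supported probability vector $\lambda$, set
$$\Gamma_k(y,\lambda)=\varphi_k(y)-\rho_k+\chi\sum_i\operatorname{sgn}(k-i)\lambda_i .$$
Let $G$ consist of the pairs $(y,a)\in Q\times E_1^*$ such that $\varphi_k(y)\to0$ and, for some such $\lambda$,
$$a+\sum_k\lambda_k\varphi_k'\in N_Q(y),\qquad\Gamma_k(y,\lambda)\ge\sum_i\lambda_i\Gamma_i(y,\lambda)\quad\text{for all }k.\tag{2.22}$$
This set does not depend on $\tau$. It is monotone. Indeed, for two of its elements, (2.22) and skew symmetry give
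$$\begin{aligned}\langle a-\tilde a,y-\tilde y\rangle&\ge\sum_k(\tilde\lambda_k-\lambda_k)(\varphi_k(y)-\varphi_k(\tilde y))\\&=\sum_k(\tilde\lambda_k-\lambda_k)\Gamma_k(y,\lambda)+\sum_k(\lambda_k-\tilde\lambda_k)\Gamma_k(\tilde y,\tilde\lambda)\ge0.\end{aligned}$$
Letting $k\to\infty$ in (2.22) gives
$$\sum_i\lambda_i(\varphi_i(y)-\rho_i)\le\chi.\tag{2.23}$$
Put $r=1/(2\operatorname{diam}Q)$.

In case (a), (2.22) and (2.23) show that $\langle a,y-z_\tau\rangle\ge1-\sum\lambda_i\varphi_i(y)\ge1/2$ on $G$. Hence $G\cup\{(z_\tau,a'):\|a'\|\le r\}$ is monotone. Let $U$ be a maximal monotone extension. Any zero $x$ of $U$ satisfies $\langle a',z_\tau-x\rangle\ge0$ whenever $\|a'\|\le r$. So $z_\tau$ is the only zero.

In case (b), let $U=\partial h$, where $h=+\infty$ off $Q$ and
$$h(y)=\max\Big\{\sup_k(\rho_k-\varphi_k(y)),\ r\|y-z_\tau\|-\tfrac12\Big\}\qquad(y\in Q).$$
Its only minimizer is $z_\tau$, with value $-1/2$. For $(y,a)\in G$, (2.22) and (2.23) show that the supremum equals $\sum\lambda_i(\rho_i-\varphi_i(y))\ge0$. The second term is nonpositive on $Q$. Thus the affine minorant $\sum\lambda_i(\rho_i-\varphi_i)$ touches $h$ at $y$, and (2.22) gives $a\in\partial h(y)$.

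In both cases the graph of $U$ contains $G$, for every $\tau$.

**Step three.** We simulate a given method without using $\tau$. Given $n$ and $\xi\in E_1^*$, consider the continuous monotone map
$$(y,\lambda)\mapsto\Big(\frac{Jy-\xi}{\delta_n}-\sum_{k\le n}\lambda_k\varphi_k',\ \big(\Gamma_k(y,\lambda)\big)_{k\le n}\Big).$$
Apply Lemma 1.3(iii) on the product of $Q$ and the simplex in $\mathbb R^n$. This gives $(y,\lambda)$ satisfying (2.22) with $a=(\xi-Jy)/\delta_n$, except possibly for the inequalities with $k>n$. Fix such a solution, depending only on $n$, $\xi$ and the first $n$ random pairs.

When the method queries $J^{-1}\xi_n$, answer with the point $y_n$ of this solution. Then $\xi_n$ depends only on the first $n-1$ pairs. The inclusion in (2.22) separates over the blocks and gives
$$m_k^{-1/p}y_n^{(k)}=\Psi_k\Big(m_k^{-1/q}\xi_n^{(k)}+\frac{\delta_n\lambda_k}{m_k}(\varphi^{(k)})'\Big),\qquad\lambda_k=0\ \text{ for }k>n.$$
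By independence, Lemma 2.8 and (2.21), outside an event of probability at most $\sum k\epsilon_k\le\epsilon$ we have, for all $n$,
$$\varphi_n(y_n)\le\chi\lambda_n+\pi_n/6,\qquad|\varphi_k(y_n)|\le\epsilon_k\le\pi_n/12\quad(k>n).$$
Since $\rho_n=\rho_{n+1}+\pi_n/4$, it follows that for $k>n$,
$$\Gamma_n(y_n,\lambda)\le\frac{\pi_n}6-\rho_n+\chi=-\frac{\pi_n}{12}-\rho_{n+1}+\chi\le\Gamma_k(y_n,\lambda).$$
So the missing inequalities hold, and also $\varphi_k(y_n)\to0$. Thus $(y_n,(\xi_n-Jy_n)/\delta_n)\in G$, which implies $y_n=B^U_{\delta_n}J^{-1}\xi_n$.

Outside the exceptional event, the simulated run is therefore the true run for every $\tau$. Each simulated output $x_n$ depends on finitely many of the pairs and not on $\tau$. Hence the event $\langle Je_0,x_n\rangle\to\tau$ is measurable and has probability zero. This convergence is necessary for $x_n\rightharpoonup z_\tau$. □

**Remark 2.10.** The family in Theorem 2.9 does not depend on the method. Consider a randomized method whose event of success is jointly measurable in its random seed and the index of the family. By Fubini's theorem, it fails with probability at least $1-\epsilon$ on some member of the family. The case $p=2$ covers every infinite-dimensional Hilbert space.

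**Remark 2.11.** Condition (C2) covers Moudafi's problem [15] for $U=\partial h+f$ and $T=\partial h'+g$, where $f,g$ are monotone, continuous and bounded on bounded sets. These sums are maximal monotone by [20], and the algorithm uses their resolvents. We do not know whether such perturbations can be allowed in (C3) and (C4), or whether the ratio condition in (C4) can be dropped.

## 3. Application to split minimization problem

Let $h$ and $h'$ be proper lower semicontinuous convex functions on $E_1$ and $E_2$. For $U=\partial h$ and $T=\partial h'$,
$$\Omega=\{x\in\operatorname{argmin}h:\ Ax\in\operatorname{argmin}h'\},$$
and $B^{\partial h}_\delta x$ is the minimizer of $\delta h+\triangle(x,\cdot)$.

**Theorem 3.1.** *Let $E_1=E_2$ be an infinite-dimensional $L^p$ space, $1<p<\infty$, and let $\gamma_n=\delta_n$. If $p<2$, assume that $\delta_n/\delta_{n+1}$ is bounded. The following are equivalent.*

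1. $\sum\delta_n^{1/\min(p,2)}=\infty$.
2. *For every $x_1$, some resolvent method converges strongly to $\Pi_\Omega x_1$ on every consistent split minimization problem.*
3. *Some resolvent method converges weakly to a solution of every consistent split minimization problem.*

*Proof.* Theorem 2.7 with (C2), (C3) or (C4) gives (1)⇒(2), and (2)⇒(3) is immediate. Theorem 2.9(b) with $\epsilon<1$ gives (3)⇒(1). □

For example, take $\delta_n=\gamma_n=n^{-s}$ in such a space. Resolvent methods solve all consistent split minimization problems exactly when $s\le\min(p,2)$. By (C1) and Theorem 2.9(a), they solve all consistent split variational inclusions exactly when $s\le1$.

## 4. A numerical example

Let $E_1=E_2=K=\mathbb R$, $p=2$, $A=I$, $T=0$ and $U=\partial|\cdot|$, so that $\Omega=\{0\}$. Take $x_1=2$ and $\delta_n=\gamma_n=n^{-2}$. Then $B^U_\delta x=x-\delta$ for $x\ge\delta$.

In (1.2) the correction term vanishes, a case allowed in the proof in [1], and $\lambda_n$ plays no role. We get $x_{n+1}=x_n-\delta_n/2$. Algorithm (2.1) with the plain choice $\xi_n=x_n$ gives $x_{n+1}=x_n-\delta_n$. Neither sequence approaches $\Omega$.

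The probe for (C2), after one plain step, has $y_0=1$ and first anchor $c=1$. Its first stage consists of two steps, with weights $(1+\sqrt{13})/6$ and $(1+\sqrt{33})/16$.

| Scheme | $x_2$ | $x_3$ | $x_4$ | Limit |
|---|---|---|---|---|
| (1.2) | 1.5000 | 1.3750 | 1.3194 | $2-\pi^2/12$ |
| (2.1) with $\xi_n=x_n$ | 1.0000 | 0.7500 | 0.6389 | $2-\pi^2/6$ |
| (2.1) with the probe for (C2) | 1.0000 | 0.4243 | 0.1795 | $0$ |

The last limit is given by Theorem 2.7, since $\sum\delta_n^{1/2}=\sum1/n=\infty$.

## References

[1] M. Abbas, F. Gürsoy, Y. Ibrahim and A.R. Khan, Split variational inclusions for Bregman multivalued maximal monotone operators. *RAIRO-Oper. Res.* **55** (2021) S2417–S2431.

[2] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **16** (2006) 697–725.

[3] H. Brézis and P.-L. Lions, Produits infinis de résolvantes. *Israel J. Math.* **29** (1978) 329–345.

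[4] C. Byrne, Y. Censor, A. Gibali and S. Reich, The split common null point problem. *J. Nonlinear Convex Anal.* **13** (2012) 759–775.

[5] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994) 221–239.

[6] P.L. Combettes and Q.V. Nguyen, Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set. *J. Convex Anal.* **23** (2016) 481–510.

[7] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* **12** (2011) 2121–2159.

[8] J.-P. Gossez, On the range of a coercive maximal monotone operator in a nonreflexive Banach space. *Proc. Amer. Math. Soc.* **35** (1972) 88–92.

[9] O. Güler, New proximal point algorithms for convex minimization. *SIAM J. Optim.* **2** (1992) 649–664.

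[10] F. Hanzely, P. Richtárik and L. Xiao, Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.* **79** (2021) 405–440.

[11] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations. *Acta Math.* **115** (1966) 271–310.

[12] U. Jang, S. Das Gupta and E.K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA. Preprint arXiv:2305.15704 (2023).

[13] S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space. *SIAM J. Optim.* **13** (2002) 938–945.

[14] Y. Kimura and W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. *J. Math. Anal. Appl.* **357** (2009) 356–363.

[15] A. Moudafi, Split monotone variational inclusions. *J. Optim. Theory Appl.* **150** (2011) 275–283.

[16] A. Nemirovski, S. Onn and U.G. Rothblum, Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **35** (2010) 52–78.

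[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983).

[18] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* **27** (1983) 372–376.

[19] R.T. Rockafellar, On the maximal monotonicity of subdifferential mappings. *Pacific J. Math.* **33** (1970) 209–216.

[20] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149** (1970) 75–88.

[21] M.V. Solodov and B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **87** (2000) 189–202.

[22] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint arXiv:2612.09454 (2026).

[23] W. Takahashi, The split common null point problem for generalized resolvents in two Banach spaces. *Numer. Algorithms* **75** (2017) 1065–1078.

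[24] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **341** (2008) 276–286.

[25] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives. *Adv. Neural Inf. Process. Syst.* **29** (2016).
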